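# How Fast Can a Deterministic Dither Be? Nearly Tight Bounds for Extremum-Seeking Line Search on Quadratic Costs, with Application to Data-Driven LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to a factor $d^{o(1)}$, how fast a deterministic dither can drive a memoryless extremum-seeking iteration, namely a damped line search along the dither, on convex quadratic costs in $d$ variables. The task is to obtain, for every Hessian of trace at most $\tau$, a fixed small fraction of the cost decrease that the averaged system achieves in time $\theta$. Let $\kappa=\theta\tau\ge3$. Random perturbations need $\Theta(\kappa)$ iterations to do so in expectation, whereas sine–cosine dithers with constant gain need $\Omega(d\kappa)$. We prove that a single periodic $\pm1$ dither, obtained by the probabilistic method, needs only $O(\kappa+d\sqrt\kappa\log d)$. Conversely, every deterministic dither, with any preset gain schedule, needs $\Omega(\kappa+d^{1-o(1)}\sqrt\kappa)$.

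We then consider the Linear Quadratic Regulator (LQR) with $n$ states, $m$ inputs, noise-free truncated costs, and a stabilizing initial gain. With suitable tuning, the same dither steers the gain to an arbitrarily small neighborhood of the optimum while testing only stabilizing gains. The time constant is $O(\kappa+\min\{mn\sqrt\kappa,\max(m,n)^2\}\log mn)$, where $\kappa$ now bounds the ratio between the trace and the smallest eigenvalue of the Hessian at the optimum.

## I. Introduction

Many data-driven control methods tune a policy by perturbing it and observing a scalar cost. They fall into two families, according to whether the perturbations are random or follow a dither fixed in advance.

Random perturbations underlie derivative-free policy optimization for LQR [2], [3]. On a quadratic cost, their rate is governed by the trace of the Hessian rather than by the dimension times its largest eigenvalue [4]–[6]. This saves a factor of the dimension when a few directions carry most of the curvature.

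Deterministic dithers are the basis of extremum seeking [7] and have also been advocated in stochastic approximation [8], [9]. Carnevale, Mimmo, and Notarstefano [1] bring them to LQR with finite-time experiments and list the deterministic dither among their advantages over random schemes. Their averaging analysis requires a sufficiently small gain, and leaves open how fast such a scheme can be made. Gradient descent can be emulated deterministically, for instance with spherical designs [10], but each step then costs about $d$ evaluations in dimension $d$.

A parallel question arises in coordinate descent. Cyclic and symmetrized orders can be far slower than random ones [11], [12], and Sun and Ye [11] ask whether a gap persists for all deterministic variants. The work closest to ours is by Peng, Tang, and Jia [13]. They separate deterministic from randomized zeroth-order methods on smooth nonconvex functions with small curvature trace, and a square root of the trace also appears in their deterministic bounds. Their method is adaptive and builds up a subspace of directions. Here the directions are fixed in advance, only the current iterate is stored, and the hard instances are convex quadratics.

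Our main contribution is the following comparison, for a damped line search along the dither. It counts the iterations needed to secure a fixed small fraction of the decrease achieved by gradient flow in time $\theta$, on all convex quadratics with Hessian trace at most $\tau$. Here $\kappa=\theta\tau\ge3$.

| Perturbation | Iterations |
|---|---|
| Random (expected decrease) | $\Theta(\kappa)$ |
| Sine–cosine pairs, any frequencies, constant gain | $\Omega(d\kappa)$ |
| One periodic $\pm1$ dither (Theorem 1) | $O(\kappa+d\sqrt\kappa\log d)$ |
| Every deterministic dither and gain schedule (Theorem 2) | $\Omega(\kappa+d^{1-o(1)}\sqrt\kappa)$ |

Within this class, deterministic dithers never beat random ones by more than a constant in the worst case. However, the multiplicative loss $d$ of sinusoids and finite differences can be reduced to an additive term, which is negligible once $\kappa$ exceeds roughly $d^2$. We use the resulting dither in a data-driven LQR method named SIGN-LQR.

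Section II introduces the quadratic model, and Section III relates it to LQR. Section IV presents the algorithm and the results, which Section V proves. Auxiliary statements are proved in the Appendix.

*Notation.* The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|e\|_H^2=e^\top He$. Eigenvalues $\lambda_i$ and singular values $s_i$ are in decreasing order. The lower triangular part of $X$, diagonal included, is $\operatorname{tril}(X)$. Scalar functions act on symmetric matrices through their eigenvalues. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $d\ge4$ and $\Lambda:=2^{\sqrt{\log_2d}}$, so that $\Lambda^C=d^{o(1)}$.

## II. Preliminaries: Dithered Line Search on Quadratic Costs

Given $H\succ0$ in $\mathbb R^{d\times d}$ and $\xi_0,\xi_1,\ldots\in\mathbb R^d$, consider

$$e_{k+1}=e_k-y_k\xi_k,\qquad y_k=\frac{\xi_k^\top He_k}{1+h_k}=\xi_k^\top He_{k+1},\qquad h_k:=\xi_k^\top H\xi_k. \tag{1}$$

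The step $y_k$ minimizes $\|e_k-y\xi_k\|_H^2+y^2$. We write $\xi_k=\sqrt{\gamma_k}D^k$, where $D^k$ is the dither and $\gamma_k>0$ the gain. Small gains give the demodulated update $-\gamma_kD^kD^{k\top}He_k$ to first order, while $\gamma_k\to\infty$ gives exact line search. Expanding $e_k=e_{k+1}+y_k\xi_k$ shows that the progress after $N$ iterations is

$$\Delta_N:=\|e_0\|_H^2-\|e_N\|_H^2=\sum_{k<N}(2+h_k)y_k^2. \tag{2}$$

For a small constant gain $\gamma$ and a dither with identity covariance, the *averaged system* is the gradient flow $\dot e=-He$, observed at time $\theta=\gamma N$. Its progress is

$$\Delta_{\rm av}(\theta):=e_0^\top H\big(I-\exp(-2\theta H)\big)e_0\le2E_\theta(e_0),\qquad E_\theta(e):=e^\top H\min\{\theta H,I\}\,e. \tag{3}$$

**Definition 1.** Fix $\tau>0$. The sequence $\xi_0,\dots,\xi_{N-1}$ *covers time $\theta$ with efficiency $\eta$* if $\Delta_N\ge\eta\Delta_{\rm av}(\theta)$ for all $e_0$ and all $H\succ0$ with $\operatorname{Tr}H\le\tau$. For random sequences, $\Delta_N$ is replaced by $\mathbb E\Delta_N$.

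If $H\succeq I/\theta$, covering time $\theta$ contracts the cost by a constant factor. The next two tools serve to bound the progress from above. The first says that (1) is slow whenever some slowly moving path has gradients nearly orthogonal to the dither.

**Lemma 1 (Comparison with a Reference Path).** *Let $\bar e_0=e_0$ and $\bar e_{k+1}=\bar e_k+\iota_k+\alpha_k\xi_k$, with arbitrary jumps $\iota_k\in\mathbb R^d$ and scalars $\alpha_k$. Then*

$$\Delta_N\le C\sum_{k<N}\Big[(2+h_k)\alpha_k^2+\frac{(\xi_k^\top H\bar e_{k+1})^2}{2+h_k}\Big]+C\Big(\sum_{k<N}\|\iota_k\|_H\Big)^2 .$$

The second is a finite-dimensional form of the classical weak-type estimate for triangular truncation [14].

**Lemma 2 (Triangular Truncation).** *If $X\succeq0$, then $s_i(\operatorname{tril}X)\le3\operatorname{Tr}(X)/i$ for all $i$.*

Both lemmas are proved in Appendix A.

## III. Problem Setup

### A. Data-Driven LQR

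We work in the setting of [1]. The plant is $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$, $u_t=Kx_t\in\mathbb R^m$, and $d=mn$.

**Assumption 1 (Plant and Cost).** The matrices $A,B,Q,R$ are unknown, $(A,B)$ is controllable, and $Q,R\succ0$.

For any gain $K$, experiments of length $T$ return the exact value of

$$J_T(K)=\frac1{2n}\operatorname{Tr}\sum_{t=0}^{T-1}\big((A+BK)^t\big)^\top(Q+K^\top RK)(A+BK)^t .$$

The goal is to minimize $J:=\lim_{T\to\infty}J_T$ over the open set $\mathcal K$ of stabilizing gains. On $\mathcal K$, the function $J$ is smooth, has compact sublevel sets, and has the optimal gain $K^\star$ as its only stationary point [2], [15].

### B. Local Quadratic Model

Let $P^\star$ be the stabilizing Riccati solution. Put $S=R+B^\top P^\star B$ and $\Sigma_K=\sum_{t\ge0}(A+BK)^t((A+BK)^t)^\top$. Completing the square gives

$$J(K)-J(K^\star)=\frac1{2n}\operatorname{Tr}\big[(K-K^\star)^\top S(K-K^\star)\Sigma_K\big].$$

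We identify gains with vectors of $\mathbb R^d$. The Hessian of $J$ at $K^\star$ is then $H^\star=\frac1n\Sigma_{K^\star}\otimes S$.

**Lemma 3 (Realizable Hessians).** *Every $H\succ0$ with distinct eigenvalues equals $H^\star$ for some single-input problem satisfying Assumption 1.*

The proof is in Appendix B. By continuity, Definition 1 is unchanged if $H$ ranges only over Hessians of single-input LQR problems.

## IV. SIGN-LQR: Algorithm Description and Convergence Properties

Algorithm 1 estimates the slope and the curvature of the cost along the dither. It has a gain $\gamma$, an amplitude $\delta$, a horizon $T$, and a level $\sigma$, where $\operatorname{sat}_\sigma$ clips to $[-\sigma,\sigma]$.

> **Algorithm 1 (SIGN-LQR)**
>
> **Initialization:** $K^0\in\mathcal K$ and a periodic dither $D^k\in\{\pm1\}^{m\times n}$.
>
> **For** $k=0,1,2,\dots$
>
> **Experiment phase.** Measure $J_0=J_T(K^k)$ and $J_\pm=J_T(K^k\pm\delta D^k)$.
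>
> **Optimization phase.** Set
> $$\hat g=\frac{J_+-J_-}{2\delta},\qquad \hat h=\frac{J_+-2J_0+J_-}{\delta^2},\qquad K^{k+1}=K^k-\operatorname{sat}_\sigma\Big(\frac{\gamma\hat g}{1+\gamma|\hat h|}\Big)D^k .$$

With exact derivatives, its linearization at $K^\star$ is (1) with $H=H^\star$. The scheme of [1] instead uses one measurement per iteration and no curvature term. That term matters here. Without it, descent on all quadratics of trace at most $\tau$ forces $\gamma\le2/(d\tau)$, as one sees by taking $H$ close to $\tau D^kD^{k\top}/d$.

Our first result provides the dither. Randomness is used only once, to produce a table that then works for all costs simultaneously.

**Theorem 1 (A Universal Dither).** *There are absolute constants $C_1\ge1$ and $\eta_0\in(0,1)$ for which the following holds. Let $b=\lceil C_1d\ln d\rceil$. Draw $db$ independent uniform vectors in $\{\pm1\}^d$ and repeat them periodically. With probability at least $1-\exp(-d)$, for every $H\succ0$, constant gain $\gamma\le1/\operatorname{Tr}H$, initial error $e_0$, and starting position in the table, iteration (1) satisfies*

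$$\Delta_N\ge\eta_0\,\Delta_{\rm av}(\gamma N)\qquad\text{for all }N\ge2N_0,$$

*in each of the following cases:*

1. *$N_0=rb$, where $r\in\{1,\dots,d\}$ and at most $r$ eigenvalues of $H$ exceed $1/(\gamma b)$.*
2. *$N_0=\lceil C_1\max(m,n)^2\ln d\rceil$, where $H$ is the Kronecker product of positive definite matrices of the given sizes $n$ and $m$.*

The converse allows arbitrary directions, amplitudes, and gains, periodic or not.

**Theorem 2 (Limit of All Deterministic Dithers).** *Let $0<\nu\le\mu\le\tau/3$ and $\nu\le\tau/(3d)$. For every $\xi_0,\dots,\xi_{N-1}\in\mathbb R^d$, there exist $H\succeq\nu I$ with $\operatorname{Tr}H\le\tau$ and $e_0\ne0$ with $He_0=\mu e_0$ such that iteration (1) satisfies*

$$\frac{\Delta_N}{\|e_0\|_H^2}\le\frac\mu\tau\min\Big\{CN,\ \Lambda^C\frac{N^2}{d^2}\Big(1+\frac{\nu N}\tau\Big)\Big\}. \tag{4}$$

*The first bound also holds, in expectation, for random sequences.*

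Theorems 1 and 2 are proved in Sections V-B and V-C. The next statement, proved in Appendix D, supplies two baselines. Its first part is a variant of the known trace-dependent rates [4]–[6].

**Proposition 1 (Random and Sinusoidal Dithers).**

1. *With a fresh uniform sign vector at each iteration and $\gamma\le1/\operatorname{Tr}H$, one has $\mathbb E\Delta_N\ge\eta_0\Delta_{\rm av}(\gamma N)$ for all $N$, after decreasing $\eta_0$ if necessary.*
2. *Let $d\ge6$ be even, let the gain be constant, and let the dither consist of $d/2$ pairs $(\cos(\omega_lk+\phi_l),\sin(\omega_lk+\phi_l))$, as in the simulations of [1]. Covering time $\theta$ with efficiency $\eta$ requires $N\ge c\eta d\theta\tau$.*

These statements give the table of Section I.

**Corollary 1 (Price of Determinism).** *Let $0<\eta\le\eta_0$ and $\kappa=\theta\tau\ge3$. The least $N$ needed to cover time $\theta$ with efficiency $\eta$ lies between $c\eta\kappa$ and $\lceil\kappa\rceil$ for random sequences. For deterministic sequences, it satisfies*

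$$c\eta\big(\kappa+\Lambda^{-C}d\sqrt\kappa\big)\le N\le C\big(\kappa+d\sqrt\kappa\ln d\big).$$

*Proof.* The random upper bound is Proposition 1 with $\gamma=1/\tau$. For the deterministic one, choose

$$\gamma=\tau^{-1}\min\{1,\sqrt\kappa/b\},\qquad N_\kappa=\lceil\kappa+4b\sqrt\kappa\rceil. \tag{5}$$

At most $\gamma\tau b\le\sqrt\kappa$ eigenvalues exceed $1/(\gamma b)$, and $\gamma N_\kappa\ge\theta$, so Theorem 1 applies. For the lower bounds, use Theorem 2 with $\mu=1/\theta$ and a small $\nu\le\tau/N$. For that instance, $\Delta_{\rm av}(\theta)\ge\|e_0\|_H^2/2$. ∎

The hard Hessians in Corollary 1 may have eigenvalues much smaller than $1/\theta$. If these are excluded, we lose in the exponent but find the same threshold.

**Corollary 2 (Strongly Convex Costs).** *Let $\kappa\ge3d$. The least $N$ for which a deterministic sequence halves $\|e\|_H^2$, for all $e_0$ and all $H\succeq\mu I$ with $\operatorname{Tr}H\le\kappa\mu$, satisfies*

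$$c\kappa+\Lambda^{-C}(d\kappa)^{2/3}\le N\le C\big(\kappa+d\min\{\sqrt\kappa,d\}\ln d\big).$$

*Hence $N=O(\kappa)$ if $\kappa\ge d^2\ln d$, and only if $\kappa\ge d^{2-o(1)}$.*

*Proof.* Let $\tau=\kappa\mu$. Apply Theorem 1 a bounded number of times, either with (5) or with $\gamma=1/\tau$ and $r=d$. Conversely, (4) with $\nu=\mu$ gives first $N\ge c\kappa$ and then $N^3\ge\Lambda^{-C}d^2\kappa^2$. ∎

For LQR, the second case of Theorem 1 offers the further tuning

$$\gamma=1/\tau,\qquad N_\kappa=\lceil\kappa\rceil+2\lceil C_1\max(m,n)^2\ln d\rceil. \tag{6}$$

**Theorem 3 (Convergence Properties of SIGN-LQR).** *Let Assumption 1 hold, with $H^\star\succeq\mu I\succ0$, $\operatorname{Tr}H^\star\le\tau$, and $\kappa=\tau/\mu$. Use a dither having the property of Theorem 1, and choose $(\gamma,N_\kappa)$ by (5) or (6). For every $K^0\in\mathcal K$ and every sufficiently small $\sigma>0$, there is $a_0>0$ with the following property. For every $\epsilon>0$, every sufficiently small $\delta$, and every $T$ sufficiently large given $\delta$, all tested gains are stabilizing and*

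$$\|K^k-K^\star\|\le a_0\exp\Big(-\frac{\eta_0k}{8N_\kappa}\Big)+\epsilon\qquad\text{for all }k.$$

The proof is in Section V-D.

*Remark 1.* Theorem 3 quantifies the exponent but not $a_0$, which depends on the plant, $K^0$, the dither, $\gamma$, and $\sigma$. The lower bounds concern iteration (1) and, through Lemma 3, its single-input LQR instances. They do not cover methods with momentum or with directions computed from past measurements.

## V. Convergence Analysis

We first collect two probabilistic estimates, and then prove the three theorems in order.

### A. Preliminary Probabilistic Results

For an interval $I$ of indices, let $\Xi_I$ be the matrix whose columns are the corresponding sign vectors.

**Lemma 4 (Short Blocks).** *There is an absolute constant $C_0$, independent of $C_1$, such that, with probability at least $1-\frac12\exp(-d)$,*

$$\|\Xi_I\|^2\le C_0b,\qquad\|\operatorname{tril}(\Xi_I^\top X\Xi_I)\|\le C_0b\|X\|$$

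*for all intervals $I$ of the table with $|I|\le b$ and all $X\in\mathbb R^{d\times d}$.*

**Lemma 5 (Uniform Excitation).** *Let $N\ge d$, and let $\xi_0,\dots,\xi_{N-1}$ be independent uniform sign vectors. Let $\pi$ range over a subset of the ball of radius $N^C$ in $\mathbb R^q$. Suppose that:*

- *$X(\pi)\succeq0$ is deterministic and $\operatorname{Tr}X(\pi)\le1$;*
- *$\hat G_k(\pi)\in\mathbb R^d$ depends only on $\pi$ and $\xi_0,\dots,\xi_{k-1}$;*
- *$X$ and $\hat G_k$ are $N^C$-Lipschitz in $\pi$ for every realization.*

*Put $\hat y_k=\xi_k^\top\hat G_k/(1+\xi_k^\top X\xi_k)$. Outside an event of probability at most $\exp(C'q\ln N-N/1152)$, where $C'$ depends only on $C$, the following holds for all $\pi$. If $N\|\hat G_k\|^2\ge1/2$ for all but at most $N/96$ indices, then $\|\hat y\|\ge10^{-3}$.*

The proofs are in Appendix C. Lemma 5 combines the small-ball method [16], [17] with a covering argument of the kind used in compressed sensing [18].

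### B. Proof of Theorem 1

A union bound over all Hessians would involve about $d^2$ parameters. To reduce this number to $3rd$, we retain the $r$ stiff modes and freeze the rest of the gradient on blocks of length $b$.

Replacing $H$ by $\gamma H$, assume $\gamma=1$ and $\operatorname{Tr}H\le1$. We work on the event of Lemma 4. Steps 1–3 show that, on every interval of length $N=N_0$ inside the table,

$$\sum_ky_k^2\ge c\min_kE_N(e_k). \tag{7}$$

**Step 1: a surrogate system for case 1.** Write $H=F^\top F+H_w$, where $F\in\mathbb R^{r\times d}$ and $F^\top F$ is the spectral part of $H$ above $1/b$. Thus $\|H_w\|\le1/b$. Put $z_k=Fe_k$ and $p_k=H_we_k$, so that $E_N(e_k)\le\|z_k\|^2+N\|p_k\|^2$. Unless (7) is trivial, we can normalize

$$\min_{0\le k<N}\big(\|z_k\|^2+N\|p_k\|^2\big)=1. \tag{8}$$

Suppose that $\|y\|\le\epsilon$ for a small absolute constant $\epsilon\le1$. We seek a contradiction.

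Divide the interval into $r$ blocks of length $b$, and let $\bar p_k$ be the value of $p$ at the start of the block containing $k$. Define $\hat z_0=z_0$ and

$$\hat G_k=F^\top\hat z_k+\bar p_k,\qquad\hat y_k=\frac{\xi_k^\top\hat G_k}{1+\|F\xi_k\|^2},\qquad\hat z_{k+1}=\hat z_k-\hat y_kF\xi_k. \tag{9}$$

Then

$$\hat y_k=\xi_k^\top(F^\top\hat z_{k+1}+\bar p_k),\qquad y_k=\xi_k^\top(F^\top z_{k+1}+\bar p_k)+\rho_k,$$

where $\rho_k=\xi_k^\top(p_{k+1}-\bar p_k)$. On each block $I$, we have $\rho_I=-\operatorname{tril}(\Xi_I^\top H_w\Xi_I)y_I$. Lemma 4 therefore gives $\|\rho\|\le C_0\epsilon$.

The differences $\tilde z=z-\hat z$ and $\tilde y=y-\hat y$ satisfy

$$\|\tilde z_k\|^2-\|\tilde z_{k+1}\|^2\ge2\tilde y_k\,\xi_k^\top F^\top\tilde z_{k+1}=2\tilde y_k(\tilde y_k-\rho_k)\ge\tilde y_k^2-\rho_k^2 .$$

Summing over $k$ yields

$$\max_k\|\tilde z_k\|\le C_0\epsilon,\qquad\|\hat y\|\le(1+C_0)\epsilon. \tag{10}$$

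All but at most $r/96$ blocks satisfy $\|y_I\|^2\le96\epsilon^2/r$. On those blocks,

$$N\|p_k-\bar p_k\|^2\le Nb^{-2}C_0b\|y_I\|^2\le96C_0\epsilon^2 .$$

Moreover, $\hat z_k$ lies in the range of $F$, and $F^\top\hat z_k\perp\bar p_k$. By (8) and (10), on those blocks,

$$N\|\hat G_k\|^2\ge\|\hat z_k\|^2+N\|\bar p_k\|^2\ge(1-C\epsilon)^2\ge1/2. \tag{11}$$

**Step 2: applying Lemma 5.** System (9) is determined by a parameter $\pi$ consisting of $F$, $z_0$, and the $r$ values of $\bar p$. Thus $q\le3rd$. We have $\operatorname{Tr}F^\top F\le1$. Since $\|e_k-e_l\|\le\sqrt{Nd}\,\|y\|\le N$, (8) also gives $\|z_0\|,\|\bar p_k\|\le2N$.

Now let $\pi$ range freely over the set defined by these bounds, and write (9) as

$$\hat z_{k+1}=(I+F\xi_k\xi_k^\top F^\top)^{-1}(\hat z_k-F\xi_k\xi_k^\top\bar p_k).$$

This map is nonexpansive in $\hat z_k$. Hence $\|\hat z_k\|\le N^C$, and the effects of a change in $\pi$ accumulate at most additively over the $N$ steps. It follows that $\hat G_k$ is $N^C$-Lipschitz in $\pi$.

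Lemma 5 applies with $X=F^\top F$. Its conclusion holds for all $\pi$, including the one extracted from the true trajectory. By (11), $\|\hat y\|\ge10^{-3}$, which contradicts (10) for small $\epsilon$. This proves (7) in case 1.

**Step 3: case 2 and the union bound.** The gradient $G_k=He_k$ obeys

$$G_{k+1}=G_k-y_kH\xi_k,\qquad y_k=\xi_k^\top G_k/(1+h_k).$$

This recursion makes sense for any $H\succeq0$ and any $G_0$. With $\Xi=[\xi_0,\dots,\xi_{N-1}]$, it reads $(I+\operatorname{tril}(\Xi^\top H\Xi))y=\Xi^\top G_0$. The triangular term has positive semidefinite symmetric part, so $\|y\|\le\|\Xi\|\|G_0\|$. Therefore all transition matrices of the recursion have norm at most $1+Nd$. By telescoping, $G_k$ is $N^C$-Lipschitz in $(H,G_0)$ on the set $\operatorname{Tr}H\le1$, $\|G_0\|\le2N$.

Normalize $N\min_k\|G_k\|^2=1$. If $\|y\|\le1$, then $\|G_0\|\le2N$. Let $\pi$ consist of $G_0$ and the two Kronecker factors, each scaled to have trace at most one. Then $q\le3\max(m,n)^2$, and Lemma 5 with $X=H$ gives $\|y\|\ge10^{-3}$. Since $E_N(e_k)\le N\|G_k\|^2$, (7) follows.

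Lemma 5 is invoked at most $(d+1)db$ times, always with $N\ge C_1q\ln d/3$ and $b\le N\le db$. For $C_1$ large, the total failure probability is at most $\frac12\exp(-d)$.

**Step 4: arbitrary runs.** Consider $N\ge2N_0$ consecutive iterations. Splitting them at the multiples of $b$ and using Lemma 4 gives $\|e_k-e_0\|^2\le3C_0N\Delta_N$.

Write $E_N(e)=\|e\|_H^2-e^\top Ye$, where $Y=H\max\{I-NH,0\}$. Then $\|Y\|\le1/N$ and $N\|Ye_0\|^2\le E_N(e_0)$. Consequently,

$$E_N(e_k)\ge E_N(e_0)-C\Delta_N-C\sqrt{\Delta_NE_N(e_0)} .$$

So either $\Delta_N\ge cE_N(e_0)$, or $E_N(e_k)\ge E_N(e_0)/2$ throughout the run.

In the second alternative, note that the run contains at least $N/(4N_0)$ disjoint intervals of length $N_0$ that do not cross the end of the table. Summing (7) over them and using $E_{N_0}\ge(N_0/N)E_N$ again gives $\Delta_N\ge cE_N(e_0)$. The theorem follows from (3). ∎

### C. Proof of Theorem 2

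We cut the sequence into about $N/d$ windows, and pick for each window a gradient that its dithers barely detect. We then add one stiff mode per window, so that a reference path can move cheaply from each of these gradients to the next.

**Step 0: the first bound and reductions.** For a unit vector $g$, take $H=\mu gg^\top+\frac\tau{3d}(I-gg^\top)$ and $e_0=g/\mu$. Then $\|e_0\|_H^2=1/\mu$. Lemma 1 with a constant path gives

$$\Delta_N\le\frac{Cd}\tau\sum_{k:\,\xi_k\ne0}\frac{(\xi_k^\top g)^2}{\|\xi_k\|^2-(\xi_k^\top g)^2}.$$

For uniform $g$, each ratio has mean $1/(d-3)$. Some $g$ therefore achieves $\Delta_N\le CN/\tau$. The same averaging works for random sequences.

If $N<d$, choosing $g$ orthogonal to all $\xi_k$ gives $\Delta_N=0$. Otherwise put $M=N/d\ge1$. The first bound in (4) implies the second when $d$ is bounded or $M\ge d/\Lambda^5$. We thus assume that $d$ is large and $M<d/\Lambda^5$.

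Write $a\lesssim a'$ for $a\le\Lambda^Ca'$. The scaling $(H,\xi_k)\mapsto(sH,\xi_k/\sqrt s)$ preserves the trajectories of (1). We may therefore assume $\tau=3\Lambda^{C_2}$, where $C_2$ is an absolute constant fixed in Step 3. Finally, set

$$\varpi_k=1+\|\xi_k\|^2/d,\qquad w_k=\xi_k/\sqrt{\varpi_k},\qquad\text{so that }\|w_k\|^2\le d .$$

**Step 1: windows.** Let $L=\sqrt{\log_2d}$. Call an interval $I$ *rich* if

$$\lambda_p\Big(\sum_{k\in I}w_kw_k^\top\Big)\ge M(d/p)^L\quad\text{for some }p\in\{1,\dots,d\}.$$

Starting from $k=0$, repeatedly cut off the shortest rich interval. This gives rich windows $I_1,\dots,I_r$, with $r\ge0$, and a possibly empty remainder $I_{r+1}$ that is not rich.

Let $W_j$ have columns $w_k$, $k\in I_j$, and put $\Gamma_j=W_jW_j^\top$. For $j\le r$, let $p_j$ witness richness and put $\ell_j=M(d/p_j)^L\ge M$. Since $\ell_j\le Nd=Md^2$, we have

$$|I_j|\ge p_j\ge d/\Lambda^2,\qquad r\le\Lambda^2M\le d/\Lambda^3. \tag{12}$$

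A window deprived of its last index is not rich. By interlacing, every window satisfies

$$\lambda_{i+1}(\Gamma_j)\le M(d/i)^L,\qquad1\le i<d. \tag{13}$$

To handle unequal lengths, define the weights $q_j=\sum_{i=1}^{r+1}2^{-|i-j|}(1+|I_i|/d)$. They satisfy

$$q_j\ge1,\qquad|I_j|\le dq_j,\qquad q_{j\pm1}\le2q_j,\qquad\sum_jq_j\lesssim M. \tag{14}$$

**Step 2: hidden gradients.** Let $P_j$ be the orthogonal projector onto the span of the top $\lceil d/8\rceil$ eigenvectors of $\Gamma_j$ and, if $j\ge2$, of $\Gamma_{j-1}$. Draw $g$ uniformly from the unit sphere of $\ker P_1$. Then $\mathbb E\|P_jg\|^2\le0.3$. Concentration on the sphere [19] and a union bound over polynomially many events allow us to fix $g$ such that, for all $j,k$,

$$\|P_jg\|^2\le\tfrac12,\qquad(w_k^\top g)^2\le\frac{C\ln d}d\|w_k\|^2,\qquad\big(w_k^\top(I-P_j)g\big)^2\le C\ln d .$$

Define $g_j=(I-P_j)g/\|(I-P_j)g\|^2$ and $f_j=g_j-g$. Then $g_1=g$, $f_j\perp g$, $\|f_j\|\le1$, and $(w_k^\top f_j)^2\lesssim1$. By (13),

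$$\|W_i^\top g_j\|^2\le2\Lambda^3M\qquad\text{for }i\in\{j-1,j\},\ i\ge1. \tag{15}$$

**Step 3: the Hessian.** For $j\le r$, start from the span of the top $p_j$ eigenvectors of $\Gamma_j$. Let $\mathcal V_j$ be its subspace orthogonal to $g$ and to the top $\lceil p_j/8\rceil$ eigenvectors of each $\Gamma_i$ with $|i-j|\le1$. Then $\dim\mathcal V_j\ge p_j/2$. By (13), every $\psi\in\mathcal V_j$ satisfies

$$\psi^\top\Gamma_j\psi\ge\ell_j\|\psi\|^2,\qquad\psi^\top\Gamma_i\psi\le\Lambda^3\ell_j\|\psi\|^2\quad\text{for }|i-j|\le1. \tag{16}$$

Draw the following independent centered Gaussian vectors:

- $\psi_j\in\mathcal V_j$ for $j\le r$, with variance $Mq_j/(\ell_jd)$ in each direction of $\mathcal V_j$;
- $\lceil C\ln d\rceil$ vectors $\chi_i$, with covariance $(I-gg^\top)/d$.

By Gaussian tail bounds, with probability $1-o(1)$, for all $i,j,k$,

$$\|\psi_j\|^2\le\frac{2Mq_j}{\ell_j}\le2q_j,\quad(w_k^\top\psi_j)^2\lesssim q_j,\quad\|\chi_i\|^2\le2,\quad\frac{\|w_k\|^2}d\le\sum_i(w_k^\top\chi_i)^2\lesssim1. \tag{17}$$

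Put $\psi_{r+1}=0$, $v_1=0$, and $v_j=f_j+\psi_{j-1}-\psi_j$ for $2\le j\le r+1$. Define

$$H=\mu gg^\top+\nu(I-gg^\top)+\sum_i\chi_i\chi_i^\top+\frac1M\sum_jv_jv_j^\top,\qquad e_0=g/\mu .$$

Then $H\succeq\nu I$ and $Hg=\mu g$. On the event (17), the two sums have total trace at most $\Lambda^{C_2}$ by (14), whatever the sequence $\xi_k$. This fixes $C_2$ and gives $\operatorname{Tr}H\le\tau$.

The same estimates give $w_k^\top Hw_k\lesssim1$. Together with the last part of (17), this implies

$$\varpi_k\le2+h_k\lesssim\varpi_k. \tag{18}$$

Also, $g+v_1=g_1$, and $g+v_j=g_j+\psi_{j-1}-\psi_j$ for $j\ge2$. Hence (14)–(17) yield

$$\|W_j^\top(g+v_j)\|^2\lesssim Mq_j\ \ (j\le r+1),\qquad\|W_j^\top(v_{j+1}-v_j)\|^2\lesssim Mq_j\ \ (j\le r). \tag{19}$$

**Step 4: steering within a window.** Fix $j\le r$, and split

$$H=H_j+\frac{\beta_j}M(v_{j+1}-v_j)(v_{j+1}-v_j)^\top,\qquad\beta_1=1,\quad\beta_j=\tfrac12\ \text{ for }j\ge2 .$$

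The matrix $H_j$ is positive semidefinite and does not involve $\psi_j$. For $j=1$ this is immediate. For $j\ge2$, the contribution of $v_j$ and $v_{j+1}$ to $H_j$ is $(v_j+v_{j+1})(v_j+v_{j+1})^\top/(2M)$, in which $\psi_j$ cancels.

Let $\mathcal S_j$ consist of the vectors $a\in W_j^\top\mathcal V_j$ such that:

- $W_ja$ is orthogonal to $g$, all $f_i$, all $\chi_i$, and all $\psi_i$ with $i\ne j$;
- $a$ is orthogonal to the top $\lceil p_j/8\rceil$ right singular vectors of $\operatorname{tril}(W_j^\top H_jW_j)$.

By (12), there are at most $p_j/4$ constraints, so $\dim\mathcal S_j\ge p_j/4$. Moreover, $\mathcal S_j$ is independent of $\psi_j$.

Let $a_j^\circ$ be the orthogonal projection of $W_j^\top\psi_j$ onto $\mathcal S_j$. By (16), $W_j^\top\psi_j$ has variance at least $Mq_j/d$ in every direction of $W_j^\top\mathcal V_j$. Hence $\|a_j^\circ\|^2\ge Mq_jp_j/(8d)$, except with probability at most $\exp(-cp_j)$. Fix a realization for which this holds for all $j$ together with (17).

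Set $a_j=Ma_j^\circ/\|a_j^\circ\|^2$ and $\zeta_j=W_ja_j$. Then $\psi_j^\top\zeta_j=M$, and the orthogonality constraints give

$$H\zeta_j=v_{j+1}-v_j+\nu\zeta_j,\qquad\|a_j\|^2\lesssim M/q_j. \tag{20}$$

Since $\operatorname{Tr}(W_j^\top H_jW_j)\lesssim|I_j|\le dq_j$, Lemma 2 gives $\|\operatorname{tril}(W_j^\top H_jW_j)a_j\|\lesssim q_j\|a_j\|$. The rank-one part of $H$ obeys the same bound, by (19) and the inequality $\|\operatorname{tril}(xx^\top)\|\le\|x\|^2$. Therefore

$$\|\operatorname{tril}(W_j^\top HW_j)a_j\|^2\lesssim Mq_j. \tag{21}$$

Finally, $\mathcal V_j$ lies in the spectral subspace of $\Gamma_j$ for eigenvalues at most $\Lambda^3\ell_j$, and $\ell_jp_j\le\operatorname{Tr}\Gamma_j\le d^2q_j$. Thus

$$\|\zeta_j\|^2\le\Lambda^3\ell_j\|a_j\|^2\lesssim dM=N. \tag{22}$$

**Step 5: the reference path.** The path starts window $j$ at $H^{-1}(g+v_j)$, which equals $e_0$ for $j=1$. At step $k\in I_j$ it moves by $(a_j)_kw_k$, where $a_{r+1}=0$. By (20), it reaches the start of the next window after the jump $-\nu H^{-1}\zeta_j$. This jump has $H$-norm at most $\sqrt\nu\|\zeta_j\|$.

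On window $j$, the values $w_k^\top H\bar e_{k+1}$ form the vector

$$W_j^\top(g+v_j)+\operatorname{tril}(W_j^\top HW_j)a_j .$$

Apply Lemma 1 with $\alpha_k=(a_j)_k/\sqrt{\varpi_k}$. By (12), (14), and (18)–(22),

$$\Delta_N\lesssim\sum_jMq_j+r^2\nu N\lesssim M^2(1+\nu N).$$

Since $\|e_0\|_H^2=1/\mu$ and $\tau\lesssim1$, this is the second bound in (4). ∎

### D. Proof of Theorem 3

Let $\Omega=\{K\in\mathcal K:J(K)\le J(K^0)+1\}$, which is compact. Consider first the ideal algorithm, in which $\hat g$ and $\hat h$ are the exact first and second derivatives of $J$ along $D^k$. Its step $s$ has the sign of $\hat g$ and satisfies $|\hat g|\ge(1/\gamma+|\hat h|)|s|$. For small $\sigma$, Taylor's formula gives, uniformly on $\Omega$,

$$J(K-sD^k)\le J(K)-s^2/\gamma+O(|s|^3)\le J(K)-s^2/(2\gamma).$$

Let $\Phi$ be the ideal map over $N'=N_\kappa db$ iterations, a whole number of periods. By Theorem 1, the dither spans $\mathbb R^d$. Hence the continuous map $\Phi$ strictly decreases $J$ on $\Omega\setminus\{K^\star\}$, and $\Phi^i(K^0)\to K^\star$.

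Near $K^\star$ the saturation is inactive and $\hat h>0$, so the ideal algorithm is smooth with linearization (1). Both tunings ensure $\gamma\mu N_\kappa\ge1$. By Theorem 1, any $N_\kappa$ consecutive linearized steps multiply $\|e\|_{H^\star}^2$ by at most $1-\eta_0/2$. Thus, on a small closed $H^\star$-ball $\mathcal B$ about $K^\star$,

$$\|\Phi(K)-K^\star\|_{H^\star}\le\exp\Big(-\frac{\eta_0N'}{8N_\kappa}\Big)\|K-K^\star\|_{H^\star}. \tag{23}$$

Choose $\mathcal B$ inside $\{J\le J(K^\star)+1/2\}$. Then the ideal trajectories from $\mathcal B\cup\{K^0\}$ remain in a compact subset of the interior of $\Omega$.

By Dini's theorem, $J_T\to J$ uniformly on a compact neighborhood of $\Omega$ in $\mathcal K$. The errors in $\hat g$ and $\hat h$ are $O(\delta^2+\delta^{-2}\sup|J-J_T|)$. Taking $\delta$ small and then $T$ large therefore makes the actual one-step maps arbitrarily close to the ideal ones, uniformly on $\Omega$.

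It follows that the actual trajectory stays in $\Omega$ and enters $\mathcal B$ after a number of blocks of $N'$ iterations that does not depend on $\epsilon$, $\delta$, or $T$. From then on it satisfies (23) up to an arbitrarily small additive error. In particular, it lies in $\mathcal B$ at the end of each block and in $\Omega$ in between. Iterating gives the claimed bound at the ends of the blocks. The bound extends to the other iterates, because the ideal one-step maps are Lipschitz and fix $K^\star$. Finally, $K^k\in\Omega$ implies $K^k\pm\delta D^k\in\mathcal K$ for small $\delta$. ∎

## VI. Conclusions

For damped line search on quadratics, we showed that the best deterministic dither needs $\kappa+d\sqrt\kappa$ iterations to keep pace with its averaged system, up to a factor $d^{o(1)}$. Random perturbations need order $\kappa$, and sine–cosine dithers with constant gain need at least order $d\kappa$. The upper bound carries over to the convergence exponent of an LQR method based on finite-time experiments. We leave open an explicit construction of the table, the gap in Corollary 2 for $\kappa<d^2$, and the effect of measurement noise.

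## Appendix

### A. Proofs of Lemmas 1 and 2

For Lemma 1, put $\varepsilon_k=e_k-\bar e_k$, $s_k=y_k+\alpha_k$, and $\rho_k=\xi_k^\top H\bar e_{k+1}$. Then $\varepsilon_k-\iota_k=\varepsilon_{k+1}+s_k\xi_k$ and $\xi_k^\top H\varepsilon_{k+1}=s_k-\alpha_k-\rho_k$. With $\beta_k=2(\alpha_k+\rho_k)^2/(2+h_k)$, we obtain

$$\|\varepsilon_k-\iota_k\|_H^2-\|\varepsilon_{k+1}\|_H^2=(2+h_k)s_k^2-2s_k(\alpha_k+\rho_k)\ge\tfrac12(2+h_k)s_k^2-\beta_k .$$

Define $\varphi_k\ge0$ by

$$\varphi_k^2=\|\varepsilon_k\|_H^2+\tfrac12\sum_{l<k}(2+h_l)s_l^2+\sum_{k\le l<N}\beta_l .$$

Then $\varphi_{k+1}\le\varphi_k+\|\iota_k\|_H$, and so

$$\tfrac12\sum_k(2+h_k)s_k^2\le\Big(\sqrt{\textstyle\sum_k\beta_k}+\sum_k\|\iota_k\|_H\Big)^2 .$$

The claim follows from (2) and $y_k^2\le2s_k^2+2\alpha_k^2$.

For Lemma 2, let $Z=\operatorname{tril}X$ and assume $s=s_i(Z)>0$. Since $Z+Z^\top=X+\operatorname{diag}X\succeq0$, we have $(I+Z/s)^\top(I+Z/s)\succeq I+Z^\top Z/s^2$. Taking determinants,

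$$2^i\le\det(I+Z^\top Z/s^2)\le\prod_k(1+X_{kk}/s)^2\le\exp(2\operatorname{Tr}X/s).$$

It remains to note that $2/\ln2<3$. ∎

### B. Proof of Lemma 3

Let $\Sigma\succ I$ be a multiple of $H$, and put $A_c=(I-\Sigma^{-1})^{1/2}$. Then $A_c$ is Schur, has distinct eigenvalues, and satisfies $\sum_tA_c^{2t}=\Sigma$. Choose a column $B$ that is orthogonal to no eigenvector of $A_c$, and set

$$K=-B^\top A_c,\qquad A=A_c-BK,\qquad R=1,\qquad Q=I-A_c^2-K^\top K .$$

The pair $(A,B)$ is controllable, and $Q\succ0$ if $B$ is small. The matrix $P=I$ satisfies $P=Q+K^\top RK+A_c^\top PA_c$ and $RK+B^\top PA_c=0$. Hence $K=K^\star$, and $H^\star$ is a positive multiple of $H$. Rescaling $(Q,R)$ gives $H^\star=H$. ∎

### C. Proofs of Lemmas 4 and 5

A $d\times l$ matrix of independent signs has norm at most $C(\sqrt d+\sqrt l+s)$, except with probability at most $2\exp(-s^2)$ [19, Thm. 4.4.5]. The table has at most $b^4$ intervals. With the probability required in Lemma 4, all of them therefore satisfy $\|\Xi_I\|^2\le C(|I|+d+\ln b)$. This gives the first bound.

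For the second, decompose $\operatorname{tril}(\Xi_I^\top X\Xi_I)$ dyadically into its diagonal and at most $\log_2(2b)$ levels. Level $i$ consists of blocks $\Xi_{I'}^\top X\Xi_{I''}$ with disjoint rows and columns, where $|I'|,|I''|\le2^i<b$. Its norm is at most $C(2^i+d+\ln b)\|X\|$. Since $b\ge d\ln d$, the total is at most $C_0b\|X\|$. This proves Lemma 4.

For Lemma 5, fix $\pi$ and call $k$ *successful* if

$$(\xi_k^\top\hat G_k)^2\ge\|\hat G_k\|^2/2\qquad\text{and}\qquad\xi_k^\top X\xi_k\le24 .$$

Given the past, the first event has probability at least $1/12$ by the Paley–Zygmund inequality. The second fails with probability at most $1/24$ by Markov's inequality. So success has conditional probability at least $1/24$. By the Azuma–Hoeffding inequality, there are at least $N/48$ successes, except with probability at most $\exp(-N/1152)$.

Take a union bound over a net of at most $N^{C'q}$ parameters, fine enough to approximate $X$ and every $\hat G_k$ within $1/(100N)$. Let $\pi$ satisfy the hypothesis. At least $N/96$ indices are successful for the nearest net point and have $N\|\hat G_k(\pi)\|^2\ge1/2$. For these indices, $\sqrt N|\xi_k^\top\hat G_k(\pi)|\ge0.48$ and $\xi_k^\top X(\pi)\xi_k\le25$. Thus $\|\hat y\|^2\ge(0.48/26)^2/96>10^{-6}$. ∎

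### D. Proof of Proposition 1

*Part 1.* Scale to $\gamma=1$ and $\operatorname{Tr}H\le1$. By the success probability computed in Appendix C, the matrix

$$Z=H^{1/2}\,\mathbb E\big[\xi_k\xi_k^\top/(1+h_k)\big]\,H^{1/2}$$

satisfies $cH\preceq Z\preceq I$. The mean of $H^{1/2}e_k$ is $(I-Z)^kH^{1/2}e_0$. By (2) and Jensen's inequality,

$$\mathbb E\Delta_N\ge\sum_{k<N}\mathbb E\|Z^{1/2}H^{1/2}e_k\|^2\ge e_0^\top H^{1/2}\Big(\sum_{k<N}Z(I-Z)^{2k}\Big)H^{1/2}e_0 .$$

Moreover,

$$\sum_{k<N}Z(I-Z)^{2k}\succeq\tfrac12\big(I-(I+NZ)^{-1}\big)\succeq\tfrac12\big(I-(I+cNH)^{-1}\big)\succeq c\min\{NH,I\}.$$

The claim follows from (3).

*Part 2.* By Step 0 of Section V-C, covering requires $N\ge d$. Identify each pair of coordinates with $\mathbb C$. After an orthogonal change within each pair, the $l$-th component of $\xi_k$ is $\sqrt\gamma\exp(\mathrm i\omega_lk)$, with $\omega_l\in[0,\pi]$.

By the pigeonhole principle, two frequencies lie in the same half of $[0,\pi]$ and within $C/d$ of each other. Label them so that $\sin\omega_1\ge\sin\omega_2$. Then $|\cos\omega_1-\cos\omega_2|\le(C/d)\sin\omega_1$.

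Let $\Pi$ project onto the second pair, and let $g$ be the real unit vector of the first. Take $\ell=\tau/2$, $H=\mu I+\ell\Pi$, and $e_0=g/\mu$. We let $\mu\to0$, so that $\Delta_{\rm av}(\theta)\to2\theta$. With $z=\exp(\mathrm i\omega_1)$, define

$$\Pi\bar e_{k+1}=\frac{\exp(\mathrm i\omega_2k)}\ell\Big(-\cos\omega_1k+\mathrm i\operatorname{Re}\frac{z^k\sin\omega_2}{z-\cos\omega_2}\Big),\qquad\alpha_k=-\frac2{\ell\sqrt\gamma}\operatorname{Re}\frac{z^k(\cos\omega_1-\cos\omega_2)}{z-\cos\omega_2}.$$

If $\sin\omega_1=0$, both quotients are read as zero. Direct substitution shows that consecutive values of the first expression differ by $\alpha_k\Pi\xi_k$. So these formulas define a reference path, after one initial jump to the value at $k=-1$.

Since $|z-\cos\omega_2|\ge\sin\omega_1$, that jump has squared $H$-norm at most $2/\ell+O(\mu)$, and $|\alpha_k|\le C/(d\ell\sqrt\gamma)$. Furthermore, $\xi_k^\top H\bar e_{k+1}=O(\mu)$ and $h_k=\gamma\ell+O(\mu)$. Applying Lemma 1 to this path and to the constant path gives

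$$\limsup_{\mu\to0}\Delta_N\le C\min\Big\{\frac1\ell+\frac{N(2+\gamma\ell)}{d^2\ell^2\gamma},\ \gamma N\Big\}\le\frac{CN}{d\tau}.$$

The last inequality uses the first term if $\gamma\ell\ge1/d$, and the second otherwise. Hence $2\eta\theta\le CN/(d\tau)$. ∎
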